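\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\CH}{\operatorname{CH}}
\newcommand{\CDI}{\operatorname{CDI}}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Dimension in Private Quasi-Concave Optimization\\
and Black-Box Evaluation}
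\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the error of differentially private quasi-concave optimization (QCO) grows with the dimension. Afzali, Ashtiani and Smith optimize a quasi-concave function of sensitivity $1$ over a finite set $\cY\subseteq\bR^d$ with error about $d^{3/2}$. From this they obtain a private black-box evaluator that deletes about $d^{5/2}$ records.

We prove that the exponent $3/2$ is optimal. For $\delta\le(c\eps/d)^2$, every $(\eps,\delta)$-private algorithm has error
\[
\Omega\left(\frac{d^{3/2}\sqrt{\log(1/\delta)}+d\log(1/\delta)}{\eps}\right).
\]
This holds for one fixed quality function that the algorithm knows in full. We also give a solver that attains the bound up to a factor $2^{O(\log^*|\cY|)}\log d$.

For black-box evaluation, we show that $5/2$ is the optimal exponent among evaluators that see the black box only through its depth function, as the known evaluators do. If insertions are allowed as well as deletions, the optimal exponent among all evaluators is $3/2$.
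\end{abstract}

\section{Introduction}

A private algorithm often has to choose a point $y\in\bR^d$ whose quality $Q(S,y)$ depends on a sensitive dataset $S$. Suppose that one record changes each quality by at most $1$. Over a finite candidate set $\cY$, the exponential mechanism~\cite{MT07} comes within $O(\log|\cY|/\eps)$ of the best quality. If $Q(S,\cdot)$ has convex upper level sets, approximate differential privacy allows $\log|\cY|$ to be replaced by a function of $d$ and $\log^*|\cY|$. This is \emph{private quasi-concave optimization} (QCO), introduced for $d=1$ by Beimel, Nissim and Stemmer~\cite{BNS13}.

Afzali, Ashtiani and Smith~\cite{AAS26} showed that QCO solves a much more general task. A \emph{black-box evaluator} is given $S$ and oracle access to an arbitrary function $f$ with values in $\cY$. It must privately output a point in the convex hull of the values that $f$ takes when at most $\lambda$ records are deleted from $S$. They attach to $f$ a quasi-concave \emph{depth function} and maximize it privately. Ignoring all parameters but $d$, their solver has error $\tilde O(d^{3/2})$ and their evaluator has $\lambda=\tilde O(d^{5/2})$.

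These exponents have three sources. The solver fixes one coordinate at a time, and the $d$ errors add up. Composition over the $d$ steps costs another $\sqrt d$. Finally, Helly's theorem only provides a point of depth about $\lambda/d$.

There are good reasons to suspect that the factor $\sqrt d$ is an artifact. For \emph{concave} qualities, the continuous exponential mechanism has error $O(d/\eps)$~\cite{BST14}. A similar square-root loss from composition was also removed for thresholds and for axis-aligned rectangles~\cite{SS21,CLNSS23}. This leads to our question.
\begin{quote}
Can private QCO be solved with error nearly linear in $d$, keeping the mild dependence on $|\cY|$?
\end{quote}
The answer is no. The following informal example shows the obstruction.

\begin{example}\label{ex:line}
Let the good candidates lie near a point $x\in\bR^2$, along a line of slope $s$. The displacements of $y$ along the line and off the line are
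\[
\varphi_1(y)=y_1-x_1,\qquad \varphi_2(y)=y_2-x_2-s\,\varphi_1(y).
\]
Suppose one record can shift $s$ by an unpredictable amount much larger than $\rho$. An observer who knows $x$ and sees an output with $|\varphi_2|<\rho|\varphi_1|$ learns $s$ to within $\rho$. A private output must therefore have $|\varphi_2|\ge\rho|\varphi_1|$. Whatever is lost in the first coordinate is passed on to the second.
\end{example}

\subsection{Our contributions and techniques}

Throughout, we write
\begin{equation}\label{eq:rate}
\Delta^\star=\frac{d^{3/2}\sqrt{\log(1/\delta)}+d\log(1/\delta)}{\eps}.
\end{equation}
In the informal statements the failure probability is constant, $\delta\le(c\eps/d)^2$, and the worst case is taken over domains $\cY$.

\begin{theorem}[Informal version of Theorems~\ref{thm:lower} and~\ref{thm:upper}]
The optimal error of private QCO is $\Delta^\star$, up to a factor $2^{O(\log^*|\cY|)}\log d$.
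\end{theorem}

The error in~\cite{AAS26} is of order $d^{3/2}\log^{3/2}(1/\delta)/\eps$, up to factors depending on $\log^*|\cY|$. So its dependence on $\delta$ can be improved, and its exponent of $d$ cannot. In particular, quasi-concave objectives are harder than concave ones by a factor $\sqrt d$.

This alone does not exclude a better optimizer designed specially for depth functions. Our second result does. Call an evaluator \emph{depth-based} if it uses $f$ and $S$ only through $|S|$ and the depth functions at $S$.

\begin{theorem}[Informal version of Theorem~\ref{thm:depth} and Corollary~\ref{cor:two}]
Up to the same factor, the optimal radius $\lambda$ of a depth-based evaluator is $d\Delta^\star$. If the neighborhood of $S$ allows insertions too, the optimal radius over all evaluators is $\Delta^\star$.
\end{theorem}

Thus all three factors in $d^{5/2}$ are necessary for the depth approach, and they are necessary simultaneously. We do not determine the optimal exponent for deletion-only evaluators that use more than the depth function. For those our lower bound is $\Omega(\Delta^\star)$.

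The proof chains $d$ copies of Example~\ref{ex:line}. We use affine functions $\varphi_0=1,\varphi_1,\dots,\varphi_d$, a large base $M$, and data-dependent exponents $b_1,\dots,b_d$. Privacy forces each number
\[
\hat b_i=\log_M|\varphi_i(y)/\varphi_{i-1}(y)|
\]
to \emph{overestimate} $b_i$. Since all the errors have the same sign, their $\ell_1$ norm telescopes:
\[
\|\hat b-b\|_1=\log_M|\varphi_d(y)|-\sum_i b_i.
\]
The right side is quasi-convex in $y$, so a quasi-concave quality can penalize it. We let one record move a constant fraction of the $b_i$ while barely moving their partial sums, which keeps the sensitivity bounded. A QCO solver then gives a private estimate of $b$ in $\ell_1$. Such an estimate must have error about $\sqrt d$ per coordinate.

This argument takes place on an abstract graph of instances. A second step encodes any bounded-degree graph by ordinary datasets, with one fixed quality function.

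\subsection{Related work}

For $d=1$, Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS23} showed that the error of QCO is $\tilde\Theta(2^{\log^*|\cY|})$. Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS25} gave real-valued black-box evaluators and lower bounds on their radius.

Coordinatewise optimization was used for center points and halfspaces in~\cite{BMNS19,KMST20,NTY25}, and recently by Karni and Tsfadia~\cite{KT26}. Our lower bound concerns general qualities and says nothing about those particular problems. Beimel, Moran, Nissim and Stemmer~\cite{BMNS19} proved that privately finding a point in the convex hull of the data needs $\Omega(d\log(1/\delta)/\eps)$ records. We know of no earlier lower bound for QCO that is superlinear in $d$.

Several ingredients have precedents. The per-coordinate rate $\sqrt{d\log(1/\delta)}/\eps$ is that of one-way marginals~\cite{BUV14,SU16}. We derive the version we need from reconstruction~\cite{DN03} and, as in~\cite{SU16}, group privacy. Resampling one member of a hidden chain also drives the lower bounds of Stemmer and Tsfadia~\cite{ST26} for private learning. Our encoding of graphs uses edge sets with prescribed degree parities, the structure behind the embeddings of homology covers in~\cite{AGS12}. It also uses a local-lemma coloring in the style of~\cite{AMR91}.

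Our solver keeps the recursion of~\cite{BNS13,AAS26}. It saves by paying for a stability test only once, an idea used by Bassily, Thakkar and Thakurta~\cite{BTT18}.

\paragraph{Paper organization.}
Section~\ref{sec:results} gives the definitions and formal results. Section~\ref{sec:family} proves the lower bound on a graph of instances, and Section~\ref{sec:datasets} transfers it to datasets. Section~\ref{sec:eval} treats black-box evaluation, and Section~\ref{sec:solver} describes the solver. Standard tools and the remaining proofs are in the appendices.

\section{Private QCO and black-box evaluation}\label{sec:results}

In this section we define the two problems and state our results. Logarithms are natural unless a base is shown, $\log^*$ is the iterated binary logarithm, and $\CH$ denotes convex hull. The letter $c$ denotes positive absolute constants, which may differ between occurrences.

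A dataset $S\in\cU^*$ is a finite multiset over $\cU$. The distance $\dist(S,S')$ is the number of insertions and deletions needed to turn $S$ into $S'$. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if
\[
\Pr[\mathcal A(S)\in E]\le e^{\eps}\Pr[\mathcal A(S')\in E]+\delta
\]
for all events $E$ and all $S,S'$ at distance $1$.

\begin{definition}[Private QCO]
Let $\cY\subseteq\bR^d$ be finite and $Q:\cU^*\times\cY\to\bR$. For $x\in\CH(\cY)$, the \emph{canonical extension} $\bar Q(S,x)$ is the largest $r$ such that $x\in\CH\{y\in\cY:Q(S,y)\ge r\}$. Outside $\CH(\cY)$ it equals $\min_{\cY}Q(S,\cdot)$.

We call $Q$ a \emph{quality function} if it is quasi-concave, meaning that $\bar Q=Q$ on $\cY$, and it has sensitivity $1$, meaning that $|Q(S,y)-Q(S',y)|\le\dist(S,S')$. The \emph{error} of an output $\hat y\in\CH(\cY)$ is $\max_{\cY}Q(S,\cdot)-\bar Q(S,\hat y)$.
\end{definition}

If $Q(S,\cdot)$ is defined on all of $\bR^d$ and has convex upper level sets, then $\bar Q\le Q$ on $\CH(\cY)$. To bound the error from below, it therefore suffices to bound $Q(S,\hat y)$ from above.

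We call $(d,\eps,\delta)$ \emph{admissible} if $d\ge8$, $0<\eps\le1$ and $0<\delta\le(c\eps/d)^2$, for a sufficiently small $c$. A \emph{small grid} is a set $\{-X,\dots,X\}^d$ with $\log X=O(d^2+d\log(1/\delta))$. For admissible parameters, a small grid has $\log^*|\cY|\le\log^*(1/\delta)+O(1)$.

\begin{theorem}[Lower bound for QCO]\label{thm:lower}
For admissible $(d,\eps,\delta)$ there are a small grid $\cY$, a finite universe $\cU$, and a function $Q:\cU^*\times\bR^d\to\bR$ of sensitivity $1$ with convex upper level sets, such that the following holds. For every $(\eps,\delta)$-DP algorithm with outputs in $\bR^d$, there is a dataset $S$ of size $n=O(d^6\delta^{-3/10}/\eps)$ on which the output satisfies
\[
Q(S,\hat y)\le\max_{y\in\cY}Q(S,y)-c\Delta^\star
\]
with probability at least $9/10$.
\end{theorem}

The algorithm may depend on $Q$ in any way, so the theorem covers the oracle algorithms of~\cite{AAS26}. When $\delta\le(c\eps/d)^{30}$, the hard datasets also satisfy the customary condition $\delta\le1/n^2$.

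\begin{theorem}[Upper bound for QCO]\label{thm:upper}
Let $0<\eps\le1$ and $0<\beta,\delta\le1/2$, and let $\cY\subseteq\bR^d$ be finite with $|\cY|\ge2$. There is an algorithm that reads only $Q(S,\cdot)$, is $(\eps,\delta)$-DP for every quality function $Q$, and with probability at least $1-\beta$ has error at most
\[
\Delta=2^{O(\log^*|\cY|)}\cdot\frac{d^{3/2}\sqrt{\log(1/\delta)}\,\log(d/\beta)+d\log(1/\delta)}{\eps}.
\]
\end{theorem}

We next recall the evaluation problem. Let $\cN_\lambda(S)$ be the set of datasets within distance $\lambda$ of $S$, and let $\cN^\downarrow_\lambda(S)$ consist of those contained in $S$.

\begin{definition}[Evaluator and depth~\cite{AAS26}]
Let $\lambda\ge1$ be an integer. An $(\eps,\delta)$-DP \emph{$(\lambda,\beta)$-evaluator} has three properties for every $f:\cU^*\to\cY$. It is $(\eps,\delta)$-DP in $S$. It queries $f$ only on $\cN^\downarrow_\lambda(S)$. Its output lies in $\CH(f(\cN^\downarrow_\lambda(S)))$ with probability at least $1-\beta$.

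For a cutoff $h$, define
\begin{align*}
\CDI^f_h(T)&=\CH\{f(T'):T'\subseteq T,\ |T'|\ge h\},\\
\depth^f_h(S,y)&=\min\{|S\setminus T|:T\subseteq S,\ y\notin\CDI^f_h(T)\}.
\end{align*}
\end{definition}

\begin{definition}[Depth-based evaluator]
An evaluator is \emph{depth-based} if, whenever $|S|>\lambda$, its output distribution is determined by $|S|$ and the functions $\depth^f_h(S,\cdot)$ on $\bR^d$ for $|S|-\lambda\le h<|S|$.
\end{definition}

Both evaluators of~\cite{AAS26} are depth-based. They remain so with any other candidate domain, and with any optimizer that reads only the depth function at $S$.

\begin{theorem}[Depth-based evaluation]\label{thm:depth}
For admissible $(d,\eps,\delta)$ there are a small grid and a universe of size $O(d^2)$ on which every depth-based $(\eps,\delta)$-DP $(\lambda,1/2)$-evaluator has $\lambda\ge c\,d\Delta^\star$. Conversely, in the setting of Theorem~\ref{thm:upper} there is a depth-based $(\eps,\delta)$-DP $(\lambda,\beta)$-evaluator with $\lambda=O(d\Delta)$.
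\end{theorem}

A \emph{two-sided} evaluator is defined with $\cN_\lambda$ in place of $\cN^\downarrow_\lambda$. Every ordinary evaluator is also a two-sided one.

\begin{corollary}[Two-sided evaluation]\label{cor:two}
On the grid and universe of Theorem~\ref{thm:lower}, every two-sided $(\eps,\delta)$-DP $(\lambda,1/2)$-evaluator has $\lambda\ge c\Delta^\star$, even if it knows $f$ in full. In the setting of Theorem~\ref{thm:upper} there is a two-sided $(\eps,\delta)$-DP $(\lceil\Delta\rceil,\beta)$-evaluator.
\end{corollary}

\section{A hard family of objectives}\label{sec:family}

In this section we build a graph whose vertices carry quasi-convex losses. Adjacent losses are uniformly close, yet no mechanism that behaves similarly at adjacent vertices can make the loss small.

Fix integers $d\ge2$ and $N\ge10^4$, and set
\begin{gather*}
k=\lfloor d/2\rfloor,\qquad m=\left\lfloor\frac{k}{256\log N}\right\rfloor,\qquad
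t=\max\left\{d,\left\lfloor\frac{k\sqrt m}{16}\right\rfloor\right\},\\
M=dN,\qquad R=dM^{2m+3}.
\end{gather*}
The number $t$ will be the unavoidable loss. We have $3t\ge d+k\sqrt m/16\ge k\sqrt{m+1}/16$, and hence
\begin{equation}\label{eq:t}
c\,d\left(1+\sqrt{d/\log N}\right)\le t\le d(m+1)\le d^2.
\end{equation}

An instance has two secrets. The first is a word $u\in[N]^m$, which determines the exponents through the following code. See Appendix~\ref{app:family} for the proof.

\begin{lemma}\label{lem:code}
There are vectors $s_{j,\sigma}\in\{-1,1\}^k$, for $j\in[m]$ and $\sigma\in[N]$, such that $C(u)=\sum_{j=1}^m s_{j,u_j}$ satisfies
\[
\|C(u)-C(u')\|_1\ge k\sqrt m/16
\]
whenever $u$ and $u'$ differ in at least $m/2$ positions.
\end{lemma}

When $m=0$, the word is empty and $C(u)=0$. For $j\in[k]$ define
\[
b_{2j-1}(u)=m+C_j(u),\qquad b_{2j}(u)=m-C_j(u),
\]
and put $b_d(u)=m$ if $d$ is odd. These are integers in $[0,2m]$. Let $a_i(u)=b_1(u)+\dots+b_i(u)$, with $a_0=0$. Then $a_i(u)-im$ is either zero or a coordinate of $C(u)$. Changing one symbol of $u$ therefore changes each $a_i$ by at most $2$.

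The second secret is an array $H=(H_{ij})_{0\le j<i\le d}$ of integers. Let $\cH$ be the set of such arrays with $1\le H_{ij}\le R^{i-j}$. With the convention $y_0=1$, an array defines affine functions on $\bR^d$ by
\[
\varphi_0(y)=1,\qquad \varphi_i(y)=y_i+\sum_{j=0}^{i-1}H_{ij}\,y_j\quad(i\in[d]).
\]

\begin{definition}[The hard graph]\label{def:graph}
The graph $G$ has vertex set $\cH\times[N]^m$. The loss at $v=(H,u)$ is
\[
\ell_v(y)=\log_M\max\Big\{1,\ \sum_{i=1}^d M^{-a_i(u)}|\varphi_i(y)|\Big\}.
\]
Two vertices are adjacent if one is obtained from the other by one of the following moves.
\begin{itemize}
\item \emph{Symbol change:} change one symbol of $u$ and keep $H$.
\item \emph{Shear:} for one $i\in[d]$ and an integer $r$ with $1\le|r|\le M$, replace $\varphi_i$ by $\varphi_i+rM^{b_i(u)+1}\varphi_{i-1}$. Keep $u$ and the other functions.
\end{itemize}
\end{definition}

The following properties are checked in Appendix~\ref{app:family}.

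\begin{claim}\label{claim:basic}
\leavevmode
\begin{enumerate}
\item The graph $G$ has maximum degree at most $3d^2N$.
\item If $v$ and $w$ are adjacent, then $|\ell_v(y)-\ell_w(y)|\le3$ for all $y$.
\item For $z\ge0$, the set $Z_v(z)=\{y:\ell_v(y)\le z\}$ is a polytope with $2d$ vertices. For integers $0\le z\le t$ these vertices lie in $\{-X,\dots,X\}^d$, where $X=M^{2dm+t}(2R)^d$.
\end{enumerate}
\end{claim}

\begin{definition}[Smooth mechanism]
A family $(P_v)$ of distributions on $\bR^d$ is \emph{smooth} if, for all adjacent $v,w$ and all events $E$,
\begin{equation}\label{eq:smooth}
P_v(E)\le\sqrt N\,P_w(E)+\frac1{100d}.
\end{equation}
\end{definition}

For the rest of the section, fix a smooth mechanism, draw $v=(H,u)$ uniformly, and draw $y\sim P_v$. The shears give the rigorous form of Example~\ref{ex:line}.

\begin{lemma}[Forced growth]\label{lem:growth}
With probability at least $0.96$,
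\[
|\varphi_i(y)|\ge M^{b_i(u)+1}|\varphi_{i-1}(y)|\qquad\text{for all }i\in[d].
\]
\end{lemma}

\begin{proof}
Fix $u$ and $i$. Put $\rho=M^{b_i(u)+1}$ and write $P_H$ for $P_{(H,u)}$. For any integer array $H$, let
\[
E_H=\{y:|\varphi_i(y)|<\rho\,|\varphi_{i-1}(y)|\},
\]
and let $H^r$ be the array obtained by adding $r\rho\,\varphi_{i-1}$ to $\varphi_i$. Draw $H\in\cH$ and $r\in[M]$ uniformly and independently.

First, $H^r$ rarely leaves $\cH$. Given $r$ and $\varphi_{i-1}$, the entry $H_{ij}$ is uniform on $R^{i-j}$ consecutive integers. It is shifted by a fixed amount of at most $M^{2m+2}R^{i-1-j}$. At most $d$ entries change, so
\[
\Pr[H^r\notin\cH]\le dM^{2m+2}/R=1/M.
\]

If $H^r\in\cH$, then $(H,u)$ and $(H^r,u)$ are adjacent. By~\eqref{eq:smooth},
\[
\bE\,P_H(E_H)\le\frac1M+\frac1{100d}+\sqrt N\;\bE\big[\mathbf 1_{\{H^r\in\cH\}}P_{H^r}(E_H)\big].
\]
For fixed $r$ the map $H\mapsto H^r$ is injective, with inverse $H\mapsto H^{-r}$. Changing variables, the last expectation is at most $\bE\,P_H(E_{H^{-r}})$.

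Now fix $H$ and $y$. Membership $y\in E_{H^{-r}}$ means
\[
|\varphi_i(y)-r\rho\,\varphi_{i-1}(y)|<\rho\,|\varphi_{i-1}(y)|.
\]
This is impossible if $\varphi_{i-1}(y)=0$. Otherwise it confines $r$ to an open interval of length $2$, which contains at most two integers. Thus $\bE\,P_H(E_{H^{-r}})\le2/M$, and
\[
\bE\,P_H(E_H)\le\frac{1+2\sqrt N}{dN}+\frac1{100d}\le\frac4{100d}.
\]
Average over $u$ and take a union bound over $i$.
\end{proof}

The symbol changes now force a large loss.

\begin{theorem}\label{thm:graph}
For every smooth mechanism, $\Pr[\ell_v(y)\ge t]\ge9/10$.
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lem:growth}, every $\varphi_i(y)$ is nonzero, because $\varphi_0=1$. The numbers $\hat b_i=\log_M|\varphi_i(y)/\varphi_{i-1}(y)|$ then satisfy $\hat b_i\ge b_i(u)+1$. Therefore
\begin{equation}\label{eq:telescope}
d\le\|\hat b-b(u)\|_1=\sum_{i=1}^d\big(\hat b_i-b_i(u)\big)=\log_M|\varphi_d(y)|-a_d(u)\le\ell_v(y).
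\end{equation}
If $m=0$ then $t=d$ and we are done. Assume $m\ge1$.

Let $\hat u$ be the first word that minimizes $\|\hat b-b(\hat u)\|_1$, or a fixed word if some $\varphi_i(y)$ vanishes. It is a function of $H$ and $y$ alone. Fix a position $j$, the array $H$, and all symbols of $u$ other than $u_j$. Let $w$ be the corresponding vertex with $u_j=1$. Each of the $N$ possible vertices $v$ is equal or adjacent to $w$, so
\[
\Pr[\hat u_j=u_j]\le\frac1N\sum_{\sigma\in[N]}\Big(\sqrt N\,P_w(\hat u_j=\sigma)+\frac1{100d}\Big)
=\frac1{\sqrt N}+\frac1{100d}\le0.02.
\]
The same bound holds without the conditioning. By Markov's inequality, with probability at least $0.96$ the words $\hat u$ and $u$ differ in at least $m/2$ positions.

With probability at least $0.92$, both this event and that of Lemma~\ref{lem:growth} occur. Then Lemma~\ref{lem:code}, the choice of $\hat u$, and~\eqref{eq:telescope} give
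\[
\frac{k\sqrt m}{8}\le2\|C(\hat u)-C(u)\|_1=\|b(\hat u)-b(u)\|_1\le2\|\hat b-b(u)\|_1\le2\ell_v(y).
\]
Together with $\ell_v(y)\ge d$, this shows $\ell_v(y)\ge t$.
\end{proof}

\section{From graphs to datasets}\label{sec:datasets}

In this section we prove Theorem~\ref{thm:lower}. Given admissible $(d,\eps,\delta)$, set
\begin{equation}\label{eq:params}
N=\lfloor\delta^{-1/10}\rfloor,\qquad \mu=\left\lfloor\frac{\log N}{4\eps}\right\rfloor.
\end{equation}
One edge of $G$ will correspond to replacing $\mu$ records. The next claim records the effect of these choices. See Appendix~\ref{app:datasets} for the calculation.

\begin{claim}\label{claim:params}
We have $N\ge10^4$ and $\mu t\ge c\Delta^\star$, and the grid in Claim~\ref{claim:basic} is small. The output distributions of an $(\eps,\delta)$-DP algorithm on two datasets at distance at most $2\mu$ satisfy~\eqref{eq:smooth}.
\end{claim}

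A general graph does not embed in the space of datasets with bounded distortion. We therefore represent each vertex by a \emph{random} dataset.

\begin{lemma}[Encoding]\label{lem:encode}
Let $G$ be a finite graph of maximum degree at most $D\ge1$, let $L\ge1$ be an integer, and put $n_0=576D^2L$. There are a finite alphabet and nonempty sets $W_v$ of words of length $n_0$, one for each vertex, such that:
\begin{enumerate}
\item for adjacent $v,w$, some bijection $W_v\to W_w$ changes exactly one letter of each word;
\item a word in $W_v$ and a word in $W_w$ always differ in at least $\frac12\min\{\dist_G(v,w),L\}$ positions.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $G$ is connected, by using disjoint alphabets for different components. Color the edges with $n_0$ colors so that every simple path with $p\le L$ edges uses at least $p/2$ colors. Such a coloring exists by Claim~\ref{claim:color} in Appendix~\ref{app:datasets}. Regard a set $F$ of edges as a word whose $j$th letter is the set of edges of $F$ with color $j$.

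Fix a root $o$. Let $W_v$ consist of the edge sets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. It is nonempty, since it contains every simple path from $o$ to $v$. For an edge $e=vw$, the map $F\mapsto F\triangle\{e\}$ proves the first assertion.

Let $F\in W_v$ and $F'\in W_w$, with $v\ne w$. The odd-degree vertices of $F\triangle F'$ are exactly $v$ and $w$, so it contains a simple path between them. The first $\min\{\dist_G(v,w),L\}$ edges of this path use at least half that many colors. The two words differ at each of these colors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:encode} to the hard graph, with $D=3d^2N$ and $L=t$. A record is a pair consisting of a position and a letter. For a word $F$, let $S_F$ contain $\mu$ copies of $(j,F_j)$ for each $j\in[n_0]$. By~\eqref{eq:t}, its size is
\[
\mu n_0=O(d^6N^3/\eps)=O(d^6\delta^{-3/10}/\eps).
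\]
The distance between $S_F$ and $S_{F'}$ is $2\mu$ times the number of positions where the words differ.

Put $q_v=-\frac\mu3\min\{\ell_v,t\}$, and define, for every dataset $S$,
\[
Q(S,y)=\min_{v}\ \min_{F\in W_v}\big(q_v(y)+\dist(S,S_F)\big).
\]
Each term has sensitivity $1$ and convex upper level sets. Both properties pass to the minimum.

For $F\in W_v$ and $F'\in W_w$, Claim~\ref{claim:basic} and Lemma~\ref{lem:encode} give
\[
|q_v(y)-q_w(y)|\le\mu\min\{\dist_G(v,w),t\}\le\dist(S_F,S_{F'}).
\]
Hence $Q(S_F,\cdot)=q_v$ for every $F\in W_v$. Its maximum over the grid is $0$, attained at the vertices of $Z_v(0)$.

Given an $(\eps,\delta)$-DP algorithm, let $P_v$ be its output distribution on $S_F$ for a uniformly random $F\in W_v$. For adjacent vertices, the bijection in Lemma~\ref{lem:encode} couples the inputs at distance $2\mu$. By Claim~\ref{claim:params}, $(P_v)$ is smooth. Theorem~\ref{thm:graph} and averaging give a vertex $v$ and a word $F\in W_v$ for which $\ell_v(\hat y)\ge t$ with probability at least $9/10$ on input $S_F$. On that event, $Q(S_F,\hat y)=-\mu t/3\le-c\Delta^\star$.
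\end{proof}

\section{Limits of black-box evaluation}\label{sec:eval}

In this section we realize the hard losses as depth functions. We take a product with a simplex, which caps the depth at $O(\lambda/d)$. This is where the third factor appears.

\subsection{Depth-based evaluators}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
For the upper bound, use the solver of Theorem~\ref{thm:upper} in Algorithm~2 of~\cite{AAS26}. That reduction runs an $(\eps/2,\delta/2)$-DP solver on a depth function, over a domain $\tilde\cY$ with $\log^*|\tilde\cY|\le\log^*|\cY|+2$. If the solver has error $\Delta'$, the reduction gives $\lambda=O(d(\Delta'+1)+\log(1/\delta)/\eps)$. Here $\Delta'=O(\Delta)$.

For the lower bound, let $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor$. Take $N,\mu$ from~\eqref{eq:params}, and take $G,t,X$ from Section~\ref{sec:family} in dimension $d_1$. Claim~\ref{claim:params} still holds, with a different constant. Let $\cY=\{-X,\dots,X\}^d$ and $p=\lceil t/3\rceil-1$. Since $t\ge d_1\ge4$, we have $p\ge t/6$ and $3p<t$. It suffices to derive a contradiction from
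\begin{equation}\label{eq:assume}
\lambda<d_2\,p\mu.
\end{equation}

\emph{Two datasets.} The universe has records $\mathsf a,\mathsf b,\mathsf c,\mathsf g_1,\dots,\mathsf g_{d_2}$, and one \emph{padding} record for each residue modulo $d^2$. The dataset $S$ contains
\begin{itemize}
\item $\mu$ copies of $\mathsf a$;
\item $p\mu$ copies of $\mathsf c$ and of each $\mathsf g_l$;
\item $\lambda$ copies of each padding record.
\end{itemize}
Obtain $S'$ by replacing each $\mathsf a$ by $\mathsf b$. Then $|S|=|S'|>\lambda$ and $\dist(S,S')=2\mu$.

\emph{A black box for each edge.} Let $v,w$ be equal or adjacent vertices of $G$. For $0\le i\le p$, put
\[
A_i=Z_v(3(p-i)),\qquad B_i=Z_w(3(p-i)).
\]
Both sequences decrease, and Claim~\ref{claim:basic} gives $B_{i+1}\subseteq A_i$ and $A_{i+1}\subseteq B_i$.

Let $T$ be contained in $S$ or in $S'$, and write $n_T(x)$ for the multiplicity of $x$ in $T$. Define
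\[
i(T)=\min\left\{p,\left\lfloor\frac{(p+1)\mu-n_T(\mathsf c)-n_T(\mathsf a)}{\mu}\right\rfloor\right\},
\]
and define $j(T)$ in the same way with $\mathsf b$ in place of $\mathsf a$. With $e_1,\dots,e_{d_2}$ the standard basis of $\bR^{d_2}$, set
\[
K(T)=\CH\big(A_{i(T)}\cup B_{j(T)}\big)\times\CH\{e_l:n_T(\mathsf g_l)>0\}.
\]
This set grows with $T$ and does not depend on the padding records. By~\eqref{eq:assume}, it is nonempty on $\cN^\downarrow_\lambda(S)$ and on $\cN^\downarrow_\lambda(S')$.

A nonempty $K(T)$ has at most $4d_1d_2\le d^2$ vertices, all in $\cY$. For each such polytope, fix a list of its vertices indexed by the residues modulo $d^2$, allowing repetitions. Let $f(T)$ be the entry indexed by the sum of the padding records in $T$. On all remaining datasets, give $f$ an arbitrary value in $\cY$.

\emph{The depth functions.} Fix $h$ with $|S|-\lambda\le h<|S|$. We claim that
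\begin{equation}\label{eq:cdi}
\CDI^f_h(T)=K(T)\qquad\text{for all }T\subseteq S\text{ with }|T|>h.
\end{equation}
Indeed, $f(T')\in K(T')\subseteq K(T)$ for every $T'\subseteq T$ with $|T'|\ge h$. Conversely, $T$ still contains every padding record. By deleting one of them we can make $f$ return any vertex of $K(T)$.

Let $\Sigma=\CH\{e_1,\dots,e_{d_2}\}$. Next we show that
\begin{equation}\label{eq:levels}
\bigcap_{T\subseteq S,\ |S\setminus T|=r}K(T)=
\begin{cases}
A_{\lfloor r/\mu\rfloor}\times\Sigma,&0\le r<p\mu,\\
\emptyset,&r=p\mu.
\end{cases}
\end{equation}
If $r<p\mu$, every $\mathsf g_l$ survives and $i(T)\le\lfloor r/\mu\rfloor$. So every $K(T)$ contains the stated set. Deleting $r$ copies of $\mathsf c$ gives $i(T)=\lfloor r/\mu\rfloor$ and $j(T)=i(T)+1$, and then $K(T)$ equals that set. If $r=p\mu$, we can delete all copies of any one $\mathsf g_l$, and the facets of $\Sigma$ have empty intersection.

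Let $\kappa_v(y)$ be the least $r$ for which $y$ lies outside the set in~\eqref{eq:levels}. This function depends on $v$ and not on $w$. When $|T|=h$, the set $\CDI^f_h(T)$ is the single point $f(T)$. Varying the last deleted padding record gives at least two different such points. Hence every $y$ has depth at most $|S|-h$, and~\eqref{eq:cdi} gives
\[
\depth^f_h(S,y)=\min\{|S|-h,\ \kappa_v(y)\}.
\]
By symmetry, $\depth^f_h(S',y)=\min\{|S|-h,\ \kappa_w(y)\}$.

\emph{The contradiction.} The evaluator is depth-based, so its output distribution on $(f,S)$ depends only on $v$. Let $P_v$ be the distribution of the first $d_1$ coordinates. On $(f,S')$ those coordinates have distribution $P_w$. The two runs use the same $f$, so Claim~\ref{claim:params} shows that $(P_v)$ is smooth.

On the other hand, with probability at least $1/2$ the output on $(f,S)$ lies in $K(S)=A_0\times\Sigma$. Thus $P_v(\ell_v\le3p)\ge1/2$ for every $v$. Since $3p<t$, this contradicts Theorem~\ref{thm:graph}.
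\end{proof}

\subsection{Two-sided evaluators}

The lower bound below uses the reduction of~\cite{AAS26} from QCO to evaluation. The upper bound uses a convexified form of the inverse sensitivity score~\cite{AD20}.

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Take $Q$ from Theorem~\ref{thm:lower}, and let $f(T)$ maximize $Q(T,\cdot)$ over $\cY$. For $T\in\cN_\lambda(S)$,
\[
Q(S,f(T))\ge\max_{\cY}Q(T,\cdot)-\lambda\ge\max_{\cY}Q(S,\cdot)-2\lambda.
\]
By quasi-concavity, the same bound holds on $\CH(f(\cN_\lambda(S)))$. Theorem~\ref{thm:lower} now gives $2\lambda\ge c\Delta^\star$.

For the upper bound, put $\lambda=\lceil\Delta\rceil$. Let $-Q(S,y)$ be the least integer $0\le j\le\lambda$ with $y\in\CH(f(\cN_j(S)))$, or $\lambda+1$ if there is none. The upper level sets of $Q$ are convex. It has sensitivity $1$, because $\cN_j(S)\subseteq\cN_{j+1}(S')$ when $\dist(S,S')=1$. Its maximum is $0$, attained at $f(S)\in\cY$. With probability at least $1-\beta$, Theorem~\ref{thm:upper} returns a point with $Q(S,\hat y)\ge-\lambda$, as required.
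\end{proof}

\section{A matching solver}\label{sec:solver}

In this section we describe the algorithm behind Theorem~\ref{thm:upper}. Each recursive step of~\cite{AAS26} makes a stability-based selection with a privacy budget of about $\eps/\sqrt{d\log(1/\delta)}$. That selection costs a further factor $\log(1/\delta)$. We split it into a private choice among three options and an exact maximization. One test at the end certifies that all the exact maximizations were stable.

Below, EM is the exponential mechanism with a privacy parameter $\eps'$ fixed in Appendix~\ref{app:solver}.

\medskip\noindent\textbf{Procedure $\textsc{Solve}(q,\alpha)$.} The input is a quasi-concave score $q$ of sensitivity $1$ on $P$ ordered points, and a target error $\alpha$.
\begin{enumerate}
\item If $P\le2$, return a point chosen by EM.
\item Let $\theta(j)=\max q-\max_I\min_{z\in I}q(z)$, where $I$ ranges over intervals of $2^j$ points. Put $\theta(j)=\infty$ if $2^j>P$. For $0\le j\le\lfloor\log_2P\rfloor$, define
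\[
q'(j)=\tfrac12\min\{\alpha-\theta(j),\ \theta(j+1)\}.
\]
Compute $\hat\jmath=\textsc{Solve}(q',\alpha/8)$.
\item Cut the domain into consecutive blocks of $2^{\hat\jmath}$ points, the last possibly shorter. Group the blocks into classes by their index modulo $3$. Score a block or a class by the maximum of $q$ on it. Choose a nonempty class by EM.
\item Let $I$ be the best block of this class, breaking ties by order. Record its \emph{margin} over the second best block of the class, or $\infty$ if there is no other block.
\item Return an endpoint of $I$ chosen by EM.
\end{enumerate}

\medskip\noindent\textbf{The solver.} Choose the $d$ coordinates in turn, by applying $\textsc{Solve}(\cdot,\alpha)$ to the coordinate scores of Lemma~\ref{lem:coordinates}. Let $g$ be the smallest margin recorded in the whole run, or $\infty$ if none was recorded. Draw truncated Laplace noise $\xi\in[-B,B]$ for sensitivity $2$ and privacy $(\eps/2,\delta/2)$. If $g+\xi>B+2$ and the chosen point lies in $\CH(\cY)$, output it. Otherwise output a fixed default point of $\cY$.

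\medskip
Appendix~\ref{app:solver} proves the privacy and utility guarantees.

\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Preliminaries}

\subsection{Privacy tools}
We use the following standard facts.
\begin{itemize}
\item \emph{Group privacy.} If $\mathcal A$ is $(\eps,\delta)$-DP and $\dist(S,S')\le r$, then $\Pr[\mathcal A(S)\in E]\le e^{r\eps}\Pr[\mathcal A(S')\in E]+re^{r\eps}\delta$.
\item \emph{Exponential mechanism~\cite{MT07}.} Given $P$ options with scores of sensitivity $1$, there is an $(\eps,0)$-DP choice whose score is within $2\log(P/\beta)/\eps$ of the best with probability at least $1-\beta$.
\item \emph{Composition~\cite{DRV10}.} Privacy parameters add under adaptive composition. Moreover, $\tau$ adaptively chosen $(\eps',0)$-DP mechanisms are together $\big(\eps'\sqrt{2\tau\log(1/\delta)}+\tau\eps'(e^{\eps'}-1),\ \delta\big)$-DP.
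\item \emph{Truncated Laplace noise~\cite{GDGK20}.} For $0<\eps\le1$ and $0<\delta<1/2$, a statistic of sensitivity $s$ can be released with $(\eps,\delta)$-DP by adding noise supported on $[-B,B]$, where $B=O(s\log(1/\delta)/\eps)$.
\end{itemize}

\subsection{The local lemma and the coordinate reduction}

\begin{lemma}[Lov\'asz local lemma~\cite{AS16}]\label{lem:lll}
Let $(E_i)$ be finitely many events, where $E_i$ is mutually independent of the events with index outside $\Gamma(i)\cup\{i\}$. Suppose there are $x_i\in[0,1)$ with $\Pr[E_i]\le x_i\prod_{j\in\Gamma(i)}(1-x_j)$ for all $i$. Then with positive probability no $E_i$ occurs.
\end{lemma}

The next statement is established in the analysis of the high-dimensional solver in the last appendix of~\cite{AAS26}. We use it only for the upper bounds.

\begin{lemma}[\cite{AAS26}]\label{lem:coordinates}
Let $\cY\subseteq\bR^d$ be finite with $|\cY|>d+1$. There are finite sets $\cY'_1,\dots,\cY'_d\subseteq\bR$ with $\log^*|\cY'_i|\le\log^*|\cY|+5$ and the following property. For every quality function $Q$ and every $\hat y\in\cY'_1\times\dots\times\cY'_d$, the coordinate scores
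\[
Q_i(S,z)=\max_{x\in\bR^{d-i}}\bar Q\big(S,(\hat y_1,\dots,\hat y_{i-1},z,x)\big),\qquad z\in\cY'_i,
\]
are quasi-concave and have sensitivity $1$. Moreover, $\max_zQ_1(S,z)=\max_{\cY}Q(S,\cdot)$, and $\max_zQ_i(S,z)=Q_{i-1}(S,\hat y_{i-1})$ for $i\ge2$.
\end{lemma}

\section{Omitted proofs from Section~\ref{sec:family}}\label{app:family}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Assume $m\ge1$, and choose all signs independently and uniformly. Fix two words that differ in at least $m/2$ positions. The $k$ coordinates of $C(u)-C(u')$ are independent. Each is a sum $V$ of $r\ge m$ independent signs, so $\bE V^2=r$ and $\bE V^4\le3r^2$. The Paley--Zygmund inequality gives
\[
\Pr\big[|V|\ge\sqrt m/2\big]\ge\Pr[V^2\ge r/4]\ge(3/4)^2/3=3/16.
\]
By Hoeffding's inequality, at least $k/8$ coordinates are this large, except with probability $e^{-k/128}$. In that case $\|C(u)-C(u')\|_1\ge k\sqrt m/16$. There are fewer than $N^{2m}\le e^{k/128}$ pairs of distinct words, so some choice of signs works for all of them.
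\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:basic}]
A vertex has at most $mN$ symbol changes and $2dM$ shears. This proves the first assertion.

A symbol change multiplies each weight $M^{-a_i}$ by at most $M^2$. A shear at $i$ increases the sum in Definition~\ref{def:graph} by at most
\[
M^{-a_i}\cdot M^{b_i+2}|\varphi_{i-1}(y)|=M^2\cdot M^{-a_{i-1}}|\varphi_{i-1}(y)|\le M^2\cdot M^{\ell_v(y)}.
\]
The last inequality also holds for $i=1$, since $\ell_v\ge0$. In both cases $M^{\ell_w(y)}\le(1+M^2)M^{\ell_v(y)}\le M^{\ell_v(y)+3}$. The moves are reversible, so the second assertion follows.

The map $y\mapsto(\varphi_1(y),\dots,\varphi_d(y))$ is affine and triangular, with integer coefficients and unit diagonal. Hence
\[
Z_v(z)=\Big\{y:\sum_{i=1}^dM^{-a_i}|\varphi_i(y)|\le M^z\Big\}
\]
is an affine image of a cross-polytope. At each vertex, one of $\varphi_1,\dots,\varphi_d$, say $\varphi_i$, equals $\pm M^{a_i+z}$, and the others vanish. For an integer $0\le z\le t$, these values are integers of absolute value at most $U=M^{2dm+t}$. So the vertex has integer coordinates. Starting from $y_0=1\le U$, induction gives
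\[
|y_i|\le U+\sum_{j<i}R^{i-j}\,U(2R)^j=U+UR^i(2^i-1)\le U(2R)^i.\qedhere
\]
\end{proof}

\section{Omitted proofs from Section~\ref{sec:datasets}}\label{app:datasets}

\begin{proof}[Proof of Claim~\ref{claim:params}]
With a small enough constant in the definition of admissibility, we have $N\ge10^4$ and $N\delta\le\sqrt\delta\le\eps/(100d)$. Also $\log N=\Theta(\log(1/\delta))$ and $\log d=O(\log N)$.

Since $\mu\ge\log N/(8\eps)$, the bound~\eqref{eq:t} gives $\mu t\ge c\Delta^\star$. It also gives
\[
\log X=O\big(d(m+1)\log M\big)=O(d^2+d\log N).
\]
Finally, apply group privacy at distance $2\mu$. The multiplicative factor is $e^{2\mu\eps}\le\sqrt N$, and the additive term is
\[
2\mu e^{2\mu\eps}\delta\le\frac{\sqrt N\log N}{2\eps}\,\delta\le\frac{N\delta}{\eps}\le\frac1{100d}.\qedhere
\]
\end{proof}

\begin{claim}\label{claim:color}
The edges of a finite graph of maximum degree at most $D$ can be colored with $n_0=576D^2L$ colors so that every simple path with $p\le L$ edges uses at least $p/2$ colors.
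\end{claim}

\begin{proof}
Color the edges independently and uniformly. For a simple path $\pi$ with $p\le L$ edges, let $E_\pi$ be the event that it uses fewer than $p/2$ colors. Then more than $p/2$ of its edges repeat an earlier color. Given the earlier colors, an edge does so with probability at most $L/n_0$. Therefore
\[
\Pr[E_\pi]\le2^p(L/n_0)^{p/2}=(12D)^{-p}.
\]

Put $x_\pi=(4D)^{-p}$, and let $\Gamma(\pi)$ be the set of other such paths that share an edge with $\pi$. A given edge lies on at most $jD^j$ simple paths with $j$ edges. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$,
\[
\prod_{\pi'\in\Gamma(\pi)}(1-x_{\pi'})\ge\exp\Big(-2p\sum_{j\ge1}j4^{-j}\Big)=e^{-8p/9}\ge3^{-p}.
\]
So Lemma~\ref{lem:lll} applies.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:solver}}\label{app:solver}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $|\cY|\le d+1$, the exponential mechanism on $\cY$ suffices. Otherwise we use the solver of Section~\ref{sec:solver}.

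\emph{Parameters.} The function $\theta$ is nondecreasing. It has sensitivity $2$ where it is finite, and the set where it is infinite does not depend on the data. Thus $q'$ is finite, quasi-concave and of sensitivity $1$, so the recursive call is valid. The map $P\mapsto\lfloor\log_2P\rfloor+1$ reaches a value at most $2$ in $\log^*P+O(1)$ steps. The recursion depth is therefore at most some $J=\log^*|\cY|+O(1)$. The solver makes at most $\tau=d(2J+1)$ calls to EM, each with at most three options. Set
\[
\eps'=\frac{\eps}{4\sqrt{2\tau\log(2/\delta)}},\qquad
\gamma=\frac{2\log(3\tau/\beta)}{\eps'},\qquad
\alpha=8^{J+1}(\gamma+2B+3).
\]
Then $d\alpha$ is at most the claimed error $\Delta$.

\emph{Utility.} With probability at least $1-\beta$, every call to EM has error at most $\gamma$. Assume this. Every call to \textsc{Solve} has a target $\alpha'\ge8(\gamma+2B+3)$. We show by induction that it has error at most $\alpha'$, and that the margin from its Step~4 is at least $\alpha'/8$. The case $P\le2$ is immediate.

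Let $r=\max q$. Since $\theta(0)=0$, there is a largest $j$ with $\theta(j)\le\alpha'/2$, and it has $q'(j)\ge\alpha'/4$. By induction $q'(\hat\jmath)\ge\alpha'/8$, which means
\[
\theta(\hat\jmath)\le3\alpha'/4,\qquad\theta(\hat\jmath+1)\ge\alpha'/4.
\]

By the second inequality, the interval $\{q>r-\alpha'/4\}$ has fewer than $2^{\hat\jmath+1}$ points. It meets at most three consecutive blocks, and hence at most one block of each class. The chosen class has score at least $r-\gamma\ge r-\alpha'/8$. So $I$ has that score, and its margin is at least $\alpha'/8$.

By the first inequality, the interval $\{q\ge r-3\alpha'/4\}$ has at least $|I|$ points. It meets $I$, so it contains an endpoint of $I$. The returned point therefore has score at least $r-3\alpha'/4-\gamma\ge r-\alpha'$. This completes the induction.

All margins are at least $2B+3$, so the final test passes. By Lemma~\ref{lem:coordinates}, the chosen point has $\bar Q$ at least $\max_{\cY}Q(S,\cdot)-d\alpha$. If it lies outside $\CH(\cY)$, replacing it by the default point does not decrease $\bar Q$.

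\emph{Privacy.} Fix $S,S'$ at distance $1$. For the analysis, modify the solver so that it halts with the default output as soon as a chosen class has different best blocks under $S$ and $S'$. Block scores have sensitivity $1$, so at that moment the margin is at most $2$ under both datasets. The original solver would then have $g+\xi\le B+2$ and would also return the default. The modification therefore changes neither output distribution.

In the modified solver, the previous EM outcomes determine the chosen blocks, the next score function, and whether the run has halted. They do so in the same way for both inputs. The sequence of outcomes is thus an adaptive composition of at most $\tau$ mechanisms, each $(\eps',0)$-DP on the pair $S,S'$. Since $\eps/4+2\tau\eps'^2\le\eps/2$, the sequence is $(\eps/2,\delta/2)$-DP on this pair.

Given a sequence that did not halt, the chosen point is fixed. The value of $g$ is either infinite under both datasets or differs between them by at most $2$. The final test is therefore $(\eps/2,\delta/2)$-DP on the pair. Adding the two costs proves the theorem.
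\end{proof}

\end{document}
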